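# An Exact Tradeoff between Momentum and Asynchrony under Sample-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Li, Shi, Zhou and Zhao (2018) showed that asynchronous momentum SGD (Async-MSGD) for streaming PCA keeps a linear speedup for delays up to about $(1-\mu)^2/\sqrt\eta$, where $\eta$ is the step size and $\mu$ the momentum. We determine how far this can be improved when the order in which workers finish may depend on their samples. The factor $(1-\mu)^2$ improves to $\sqrt{1-\mu}$ and no further, and the power of $\eta$ cannot be improved. Beyond this scale, the worst-case time to leave a saddle point with $n+1$ workers is exponential in $\eta n^2/(1-\mu)$, and we find the exact constant in the exponent. With step sizes proportional to $1/k$, the algorithm can be made to converge to the wrong eigenvector once the number of workers exceeds an explicit multiple of $\sqrt{k\log\log k}$. This constant is also sharp. The lower bounds only reorder gradients: none is altered or dropped.

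## 1 Introduction

In a parameter server system, each worker reads the model, draws a sample and returns a gradient. An asynchronous server applies gradients as they arrive. Adding workers raises the throughput, but also the staleness of each gradient.

Liu et al. (2018) studied how this interacts with momentum on streaming PCA. Their ODE approximation tolerates delays of nearly $(1-\mu)^2/\eta$. Near stationary points their analysis needs the much stronger condition
$$\tau\lesssim(1-\mu)^2/\sqrt\eta, \tag{1.1}$$
which they interpret as a tradeoff between momentum and asynchrony. They prove only that it is sufficient. Other work leaves two gaps.

**(A)** Delays may depend on the data, since some samples take longer to process. The guarantees for this setting concern convex objectives or first-order stationarity (Mishchenko et al., 2022; Dahan et al., 2026). Results on escaping saddles asynchronously add artificial perturbations (Wang et al., 2019; Bornstein et al., 2022). Classical almost sure avoidance theorems concern serial algorithms (Pemantle, 1990; with momentum, Barakat et al., 2021).

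**(B)** Known obstructions need much larger delays or a stronger adversary. The closest lower bound is due to Alistarh et al. (2018), whose scheduler also sees the samples. It slows SGD on a quadratic by a factor linear in the delay, using delays of order $\eta^{-1}\log(1/\eta)$. Giladi et al. (2020) study how fixed delays destabilize minima. Yin et al. (2019) hold iterates near saddles by corrupting gradients. Shumailov et al. (2021) attack training by reordering data, but do not determine escape times.

This leads to the following question.

> ***How many workers can Async-MSGD use before the order of arrival alone can hold it at a saddle point?***

Let $r\asymp\eta/(1-\mu)$ be the rate at which serial MSGD leaves the saddle. We prove that with $n+1$ workers the worst schedule holds the algorithm there for
$$r^{-1}\exp\big((1+o(1))\,(b/\alpha)^2\,r n^2\big)$$
steps, up to an additive term of the order of the serial escape time. Here $\alpha$ is the standard deviation of the gradient noise in the unstable direction, and $b$ is half the gap between two tail means of that noise. Linear speedup therefore ends at
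$$n\sim\frac\alpha b\sqrt{\frac{\log\log(1/r)}{r}} .$$

The reason is that the pending gradients form a reservoir. By choosing which ones wait, a scheduler can displace the iterate by about $rn$, while the noise displaces it by about $\sqrt r$. When the first quantity dominates, the scheduler can turn the saddle into a potential well.

The recursion of Liu et al. takes samples to be independent in order of arrival, which describes schedules that ignore the data. Their estimate of the delay error, however, is pathwise and does not use this independence. Our upper bounds cover schedules of both kinds. Our lower bounds need the dependence, and we do not claim them for schedules that ignore the data.

The proofs borrow two ideas. Adding the pending gradients back to the iterate comes from Mania et al. (2017) and Mishchenko et al. (2022). Exponential test functions come from the theory of exit problems and their control (Freidlin and Wentzell, 1984; Dupuis and Kushner, 1989).

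**Notations:** $v^{(i)}$ is the $i$-th coordinate of $v$, and $e_i$ is the $i$-th basis vector. "W.h.p." means with probability tending to one. Constants written $C$ or $O(\cdot)$ may depend on all fixed parameters except the radius $\delta$ introduced below.

## 2 Async-MSGD and Admissible Schedules

Streaming PCA maximizes $v^\top\Sigma v$ over unit vectors, where $\Sigma=\mathbb E[XX^\top]$. The stochastic update direction and its mean are
$$G(v,X)=(I-vv^\top)XX^\top v,\qquad F(v)=\Sigma v-(v^\top\Sigma v)v .$$
We work in the eigenbasis of $\Sigma$.

**Assumption 2.1.** The samples are i.i.d. and bounded, and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\lambda_2>\lambda_3\ge\dots\ge\lambda_d>0$. The centered variable $\xi=X^{(1)}X^{(2)}$ has variance $\alpha^2>0$.

The optima are $\pm e_1$. The saddle $e_2$ has one unstable direction, with eigenvalue $a=\lambda_1-\lambda_2$ and noise $G^{(1)}(e_2,X)=\xi$.

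There are $n+1$ workers. A *job* is a vector $G(v,X)$ computed from the iterate a worker has read and a fresh sample. At the start of step $k$, exactly $n$ jobs are pending, and $Q_k$ denotes their sum. The free worker draws $X_k$ and creates the job $G(v_k,X_k)$. A scheduler then selects one of the $n+1$ jobs, called $g_k$, and the server sets
$$v_{k+1}=v_k+\mu(v_k-v_{k-1})+\eta g_k,\qquad \mu\in[0,1). \tag{2.1}$$
The initial pending jobs are read at the initial step. We write $\xi_k=X_k^{(1)}X_k^{(2)}$, and $\mathcal F_k$ for the history before step $k$.

Fix $K\in(1,\infty]$. A scheduler is **admissible** if it uses only the samples drawn so far and independent randomness, and no pending job is ever more than $Kn$ steps old. The value $K=\infty$ imposes no age limit. Round robin has delay $n$, so $K=1.01$ allows delays only one percent longer.

Let $\psi$ be the quantile function of $\xi$, and define
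$$m_+(p)=\frac1p\int_{1-p}^1\psi,\qquad m_-(p)=\frac1p\int_0^p\psi,\qquad b=\frac{m_+(1/K)-m_-(1/K)}2 .$$
At $p=0$, the tail means $m_\pm$ are the essential supremum and infimum. They are continuous in $p$, and $m_-(p)<0<m_+(p)$ for $p<1$. In particular, $b>0$.

## 3 Escape Time Analysis

Put $h=\eta/(1-\mu)$.

**Assumption 3.1.** As $\eta\to0$, the parameters $\mu$ and $n$ may vary subject to $\eta\le C_0(1-\mu)^2$ and $hn\to0$, where $C_0$ is any fixed constant.

This allows momentum as large as $1-\mu\asymp\sqrt\eta$, and the condition on $n$ is weaker than the ODE condition of Liu et al.

Let $1+r$ and $\rho=\mu/(1+r)$ be the roots of
$$z^2-(1+\mu+a\eta)z+\mu=0,\qquad r>0 .$$
Then $r(1-\rho)=a\eta$ and $1-\mu\le1-\rho\le1-\mu+r$. Hence $ah/(1+aC_0)\le r\le ah$, and $r\sim ah$ when $\eta=o((1-\mu)^2)$.

Start at $v_{-1}=v_0=e_2$. For a small fixed $\delta>0$, define
$$T=\min\{k:\|v_k-e_2\|_\infty>\delta\},\qquad T_0=\frac{\log(1/r)}{2r}.$$
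We will see that $T_0$ is the serial escape time. All proofs are in Appendix A.

### 3.1 Local Dynamics

Choose a scale $\ell\ge n$ with $r\ell\to0$ and $N:=r\ell^2/\alpha^2\to\infty$. The main case is $\ell=n$. We work up to the horizon $\bar k=\exp\sqrt{N\ell}$, whose logarithm is $o(\ell)$ but much larger than $N+\log(1/r)$.

The first lemma says that the algorithm can leave only along $e_1$.

**Lemma 3.2.** W.h.p., $|(v_k-e_2)^{(i)}|\le\delta/2$ for all $i\ge2$ and all $k\le\min(T,\bar k)$.

The second isolates the unstable mode. For a bounded centering constant $c$, put
$$w_k=\frac{v_k^{(1)}-\rho v_{k-1}^{(1)}}\eta+Q_k^{(1)},\quad u_k=\frac{w_k}\ell-c,\quad q_k=\frac{Q_k^{(1)}}\ell-c,\quad u_k^*=\max_{j\le k}|u_j| .$$

**Lemma 3.3.** For $k<T$,
$$u_{k+1}=u_k+r(u_k-q_k+\beta_k)+\zeta_k/\ell . \tag{3.1}$$
Here $\beta_k$ is $\mathcal F_k$-measurable with $|\beta_k|\le C\delta(1+u_k^*)$, while $\mathbb E[\zeta_k|\mathcal F_k]=0$ and $|\zeta_k-\xi_k|\le C\delta$. Moreover,
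$$|v_k^{(1)}|\le Cr\ell(1+u_k^*),\qquad |u_k|\le C/(r\ell), \tag{3.2}$$
and the first bound also holds at $k=T$.

The scheduler acts through $q_k$. The third lemma limits its range.

**Lemma 3.4.** Let $k_1=\lfloor Kn\rfloor+1$, or $k_1=0$ if $K=\infty$. For every admissible scheduler, w.h.p., all $k_1\le k<\min(T,\bar k)$ satisfy
$$n\,m_-(1/K)-C\delta\ell\le Q_k^{(1)}\le n\,m_+(1/K)+C\delta\ell .$$

### 3.2 The Exact Tradeoff

For intuition, take $\ell=n$ and center the range in Lemma 3.4. Then (3.1) resembles $du=(u-q)\,dt+N^{-1/2}dB_t$ with a control $|q|\le b$. The choice $q=b\,\mathrm{sign}(u)$ creates a well from which escape takes time about $e^{b^2N}$. Appendix A.7 realizes this control by making jobs with large $\xi$ wait when $u\ge0$, and jobs with small $\xi$ wait when $u<0$.

**Theorem 3.5.** Suppose Assumptions 2.1 and 3.1 hold and $\mathcal B:=(b/\alpha)^2rn^2\to\infty$. For every $\epsilon\in(0,1)$ and every sufficiently small fixed $\delta$:

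(i) Every admissible scheduler satisfies $T\le(1+\epsilon)T_0+r^{-1}e^{(1+\epsilon)\mathcal B}$ w.h.p.

(ii) Some admissible scheduler satisfies $T\ge r^{-1}e^{(1-\epsilon)\mathcal B}$ w.h.p.

Following Liu et al., we measure parallel time by iterations per worker. Define
$$n_1=\frac\alpha b\sqrt{\frac{\log\log(1/r)}r},\qquad n_2=\frac\alpha b\sqrt{T_0}.$$

**Proposition 3.6.** Under Assumptions 2.1 and 3.1, for every $\epsilon\in(0,1)$ and every sufficiently small fixed $\delta$:

(a) If $0\le n\le(1-\epsilon)n_1$, every admissible scheduler has $|T/T_0-1|\le\epsilon$ w.h.p. The speedup is linear.

(b) If $n\ge(1+\epsilon)n_1$, some admissible scheduler has $T/T_0\to\infty$ in probability. Linear speedup fails.

(c) If $n\ge(1+\epsilon)n_2$, some admissible scheduler has $T/(nT_0)\to\infty$ in probability. The whole system is slower than one worker.

**Remark 3.7.** Up to the iterated logarithm, the worst-case form of (1.1) is $n\lesssim\sqrt{(1-\mu)/\eta}$. Momentum that multiplies the escape rate by $s$ divides the usable number of workers by $\sqrt s$. For a target error $\epsilon_0$, Liu et al. take $h\asymp\epsilon_0$. No choice of $\mu$ and $n$ within Assumption 3.1 then brings the worst-case parallel escape time below $\epsilon_0^{-1/2}$, up to logarithms. This matches the exponent that their upper bound approaches.

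## 4 Extension to Decreasing Step Sizes

With decreasing steps, the trap can be permanent. Fix $\eta>0$, $\mu\in[0,1)$ and $\nu>0$. Run (2.1) with step size $\eta/k$ from a step $k_0$, with $v_{k_0-1}=v_{k_0}$. Let the number of pending jobs be
$$n_k=\big\lfloor\nu\sqrt{k\log\log k}\big\rfloor ,$$
with $k_0$ large enough that $n_{k+1}-n_k\le1$. When $n_{k+1}>n_k$, a new worker joins at step $k$ and adds one pending job, computed from $v_k$ and its own fresh sample. The age limit at step $k$ is $Kn_k$. Put
$$\kappa=\frac{(\lambda_1-\lambda_2)\eta}{1-\mu},\qquad \nu_*=\frac\alpha b\cdot\frac{\sqrt{\kappa+1/2}}{\kappa+1}.$$

**Theorem 4.1.** Suppose Assumption 2.1 holds.

(i) If $\nu<\nu_*$, then $\mathbb P(v_k\to e_2)=0$ for every initial point and every admissible scheduler.

(ii) If $\nu>\nu_*$ and $v_{k_0}=e_2$, some admissible scheduler has $\mathbb P(v_k\to e_2)\to1$ as $k_0\to\infty$.

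Part (i) is an asynchronous counterpart of Pemantle's nonconvergence theorem for this problem, and part (ii) shows where it stops being true. For finite $K$, the failure occurs even though step size times delay tends to zero. Since $\nu_*$ decreases in $\kappa$, more momentum again means fewer workers.

## 5 An Explicit Example

Take the covariance $\Sigma=\mathrm{diag}(4,3,2,1)$ used in the experiments of Liu et al., and let $X^{(i)}=\pm\sqrt{\lambda_i}$ with independent fair signs. Then $a=1$, $\xi=\pm\alpha$ and $b/\alpha=\min(K-1,1)$.

For fixed $\mu$ and $K=2$, linear speedup ends at
$$n_1\sim\sqrt{(1-\mu)\,\eta^{-1}\log\log(1/\eta)} .$$
The choice $n\sim\eta^{-0.6}$ lies well inside the range of their ODE approximation. Yet its worst-case escape time is $\exp\big((1+o(1))\eta^{-0.2}/(1-\mu)\big)$.

## 6 Open Questions

**(A)** At a saddle with several unstable directions, the control ranges over a convex set rather than an interval. We do not know the exact exponent there.

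**(B)** When $1-\mu\ll\sqrt\eta$, the stable directions are weakly damped and our proof of Lemma 3.2 fails.

**(C)** Our lower bounds start at the saddle and use a scheduler that knows $e_1$. Which natural models of computation time produce a comparable effect?

## A Proofs of the Main Results

We fix all tolerances first, then choose $\delta$, and then take the limit. Terms that are $o(1)$ can therefore be absorbed into $O(\delta)$. Let $\hat g_k$ be the sum of the jobs created at step $k$. We repeatedly use the identity
$$g_k=\hat g_k+Q_k-Q_{k+1}. \tag{A.1}$$
Put $\chi_k=\hat g_k-F(v_k)$ for $k<T$, and $\chi_k=0$ otherwise.

### A.1 Proof of Lemma 3.2

Fix $i\ge2$ and let $x_k=(v_k-e_2)^{(i)}$. We have
$$F^{(i)}(v_k)=-\vartheta x_k+O(\|v_k-e_2\|^2),$$
where $\vartheta=2\lambda_2$ if $i=2$ and $\vartheta=\lambda_2-\lambda_i$ otherwise. For $k<T$, (2.1) and (A.1) give
$$x_{k+1}=\sum_{j\le k}H_{k-j}\big[O(\delta^2)+\chi_j^{(i)}+Q_j^{(i)}-Q_{j+1}^{(i)}\big],\qquad H_m=\eta\sum_{l=0}^m\omega_1^l\omega_2^{m-l}. \tag{A.2}$$
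Here $\omega_1,\omega_2$ are the roots of $z^2-(1+\mu-\eta\vartheta)z+\mu$, ordered so that $|\omega_2|\le\sqrt\mu$. They satisfy $(1-\omega_1)(1-\omega_2)=\eta\vartheta$.

Real roots lie in $[0,1)$. Nonreal roots have modulus $\sqrt\mu$ and $|1-\omega|=\sqrt{\eta\vartheta}\le C(1-\mu)$. In both cases $|1-\omega|\le C(1-|\omega|)$. Since $H/\eta$ is a convolution of two geometric sequences, with $H_{-1}=0$,
$$\sum_m|H_m|\le\frac{\eta}{(1-|\omega_1|)(1-|\omega_2|)}\le C,$$
$$\sum_m|H_m-H_{m-1}|\le\frac\eta{1-|\omega_2|}\Big(1+\frac{|1-\omega_1|}{1-|\omega_1|}\Big)\le Ch .$$
Consequently $\max_m|H_m|\le Ch$ and $\sum_m H_m^2\le Ch$.

The first term in (A.2) contributes $O(\delta^2)$. By summation by parts, the $Q$ terms contribute $O(hn)=o(1)$. By Azuma's inequality, the $\chi$ term exceeds $\delta/4$ in absolute value with probability at most $2e^{-\delta^2/(Ch)}\le2e^{-\ell}$. A union bound over $k\le\bar k$ finishes the proof. ∎

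### A.2 Proof of Lemma 3.3

Write $x_k=v_k^{(1)}$. Then $F^{(1)}(v_k)=a_kx_k$, where $a_k=\lambda_1-v_k^\top\Sigma v_k=a+O(\delta)$. Let $\zeta_k=\chi_k^{(1)}$, which is conditionally centered and equals $\xi_k+O(\delta)$. By the definition of $r$ and $\rho$,
$$x_{k+1}-\rho x_k=(1+r)(x_k-\rho x_{k-1})+\eta(g_k^{(1)}-ax_k).$$
Together with (A.1), this gives
$$w_{k+1}=w_k+r(w_k-Q_k^{(1)})+(a_k-a)x_k+\zeta_k .$$

Next, $x_k=\eta\sum_{j\le k}\rho^{k-j}(w_j-Q_j^{(1)})$, where $\eta/(1-\rho)=r/a$ and $\|Q_j\|\le C\ell$ for $j\le T$. This proves the first bound in (3.2), and hence (3.1) with $\beta_k=(a_k-a)x_k/(r\ell)$.

Finally, unrolling (2.1) gives $|x_k-x_{k-1}|\le Ch$. Therefore
$$|w_k-Q_k^{(1)}|\le \frac{a|x_{k-1}|}r+\frac C{1-\mu}\le \frac Cr,$$
which gives the second bound. ∎

### A.3 Proof of Lemma 3.4

The first coordinate of each pending job is within $C\delta$ of the value of $\xi$ at its sample. This settles $K=\infty$.

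For finite $K$, let $t=\psi(1-1/K)$. The pending jobs come from the previous $\lfloor Kn\rfloor$ steps, so
$$Q_k^{(1)}\le nt+\sum_{j=k-\lfloor Kn\rfloor}^{k-1}(\xi_j-t)_++C\delta n .$$
Integrating the quantile function gives $t+K\,\mathbb E(\xi-t)_+=m_+(1/K)$, as in Rockafellar and Uryasev (2000). By Hoeffding's inequality, the sum exceeds its mean by $\delta\ell$ with probability at most $e^{-\delta^2\ell/C}$. Take a union bound over $k\le\bar k$, and repeat with $-\xi$. ∎

### A.4 The Three Lemmas for Decreasing Step Sizes

In the setting of Section 4, put $\bar k=\infty$ and
$$\ell_k=\nu\sqrt{k\log\log k},\quad r_k=\frac{\kappa+1/2}k,\quad N_k=\frac{r_k\ell_k^2}{\alpha^2},\quad\Lambda=\frac{\kappa+1}{\kappa+1/2}.$$
Then $r_k\ell_k\to0$, $N_k\uparrow\infty$, $N_{k+1}-N_k=o(r_kN_k)$, and
$$(\Lambda b)^2N_k=(\nu/\nu_*)^2\log\log k. \tag{A.3}$$
A window of $O(\ell_k)$ steps around $k$ contains $o(\ell_k)$ joining steps. At the step that raises $n_k$ to $m$, we have $\ell_k\sim m$ and $r_kN_k=O(m^{-3/2})$. Hence
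$$\sum_{k\text{ joining}}r_kN_k<\infty. \tag{A.4}$$

Let $y_k=(v_k-\mu v_{k-1})/(1-\mu)$, so that $y_{k+1}=y_k+hg_k/k$. While the iterates stay bounded, unrolling the momentum gives $\|y_k-v_k\|=O(1/k)$.

Let $C_1$ strictly exceed the supremum of $\|G(v,X)\|$ over $\|v\|\le2$. Call step $k$ *local* if
$$\|v_k-e_2\|_\infty\le\delta,\qquad\|y_k-v_k\|\le\delta\ell_k/k,\qquad\|Q_k\|\le C_1\ell_k .$$
If $v_k\to e_2$, all large steps are local. If the run starts at $e_2$ and $k_0$ is large, all steps $k<T$ are local, and the last two conditions also hold at $T$.

**The recursion.** Define
$$w_k=\frac{(k-1)y_k^{(1)}}h+Q_k^{(1)},\quad u_k=\frac{w_k}{\ell_k}-c,\quad q_k=\frac{\Lambda Q_k^{(1)}}{\ell_k}-c,\quad u_k^*=|u_k| .$$
At a local step, (A.1) and the definition of $w_k$ give
$$w_{k+1}=w_k+\frac{w_k-Q_k^{(1)}}{k-1}+\hat g_k^{(1)},\qquad v_k^{(1)}=\frac{h(w_k-Q_k^{(1)})}{k-1}+O(\delta\ell_k/k).$$
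Substitute $F^{(1)}(v_k)=(a+O(\delta))v_k^{(1)}$ and divide by $\ell_{k+1}=\ell_k(1+(\tfrac12+o(1))/k)$. The leading drift of $w_k/\ell_k$ is
$$\frac{(\kappa+\frac12)w_k-(\kappa+1)Q_k^{(1)}}{k\ell_k}=r_k(u_k-q_k).$$
Thus Lemma 3.3 holds at local steps with $r_k,\ell_k$ in place of $r,\ell$, with one change. At a joining step we include the extra job in $\zeta_k$, which then satisfies only $|\zeta_k|\le C$ and $|\mathbb E[\zeta_k|\mathcal F_k]|\le C|v_k^{(1)}|$.

**The pending sum.** Apply the Borel–Cantelli lemma to the estimate in A.3. Almost surely on $\{v_k\to e_2\}$, the bounds of Lemma 3.4 then hold with $n_k,\ell_k$ for all large $k$. The finitely many jobs read outside the $\delta$-neighborhood contribute $o(\ell_k)$. For finite $K$, so do the pending first jobs of joining workers.

**The stable directions.** Start at $e_2$. By (A.4), the series $\sum_j\chi_j/j$ is an $L^2$-bounded martingale plus an absolutely convergent series. Its tails tend to zero almost surely, and their supremum tends to zero in probability as $k_0\to\infty$. Put
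$$z_k=y_k-e_2+\frac{hQ_k}{k-1}+h\sum_{j\ge k}\frac{\chi_j}j .$$
Then $z_k=v_k-e_2+o(1)$ for $k\le T$. For $k<T$ and $i\ge2$,
$$z_{k+1}^{(i)}=\Big(1-\frac{\vartheta h}k\Big)z_k^{(i)}+\frac hk\big[O(\|v_k-e_2\|^2)+o(1)\big].$$
Induction gives $|z_k^{(i)}|\le C\delta^2+o(1)$, so Lemma 3.2 holds as $k_0\to\infty$.

If $T=\infty$ and $v_k^{(1)}\to0$, the same recursion shows that $D=\limsup_k\|v_k-e_2\|_\infty$ satisfies $D\le CD^2$. Since $D\le\delta$, we get $D=0$. Thus, almost surely,
$$T=\infty\ \text{ and }\ v_k^{(1)}\to0\quad\Longrightarrow\quad v_k\to e_2. \tag{A.5}$$

From here on we treat both settings together. For constant steps, $r_k,\ell_k,N_k$ are constant in $k$, $\Lambda=1$, $k_0=0$, no worker joins, and "local" means $k<T$. In that setting, (3.1) also gives $u_k^*=O(1)$ during the first $O(\ell)$ local steps.

### A.5 Two Martingale Estimates

**Lemma A.1.** Fix a $C^2$ function $\Phi$ and let $W_k=e^{N_k\Phi(u_k)}$. At a local step with $u_k^*=O(1)$ where no worker joins,
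$$\mathbb E[W_{k+1}-W_k|\mathcal F_k]=r_kN_kW_k\Big[(u_k-q_k)\Phi'(u_k)+\tfrac12\Phi'(u_k)^2+O(\delta)\Big].$$
If a worker joins, the bracket is replaced by $O(1)$.

*Proof.* We have $|u_{k+1}-u_k|=O(1/\ell_k)$ and $N_k/\ell_k^2=o(r_kN_k)$. By Taylor's formula, $\Delta=\log(W_{k+1}/W_k)$ satisfies
$$\Delta=r_kN_k\Phi'(u_k)(u_k-q_k+\beta_k)+\frac{N_k}{\ell_k}\Phi'(u_k)\zeta_k+o(r_kN_k).$$
Also $(N_k/\ell_k)^2=r_kN_k/\alpha^2\to0$. Expand $e^\Delta$ to second order and use $\mathbb E[\zeta_k^2|\mathcal F_k]=\alpha^2+O(\delta)$.

At a joining step, $\zeta_k$ is bounded and (3.2) gives $\mathbb E[\zeta_k|\mathcal F_k]=O(r_k\ell_k)$. The first two conditional moments of $\Delta$ are therefore $O(r_kN_k)$. ∎

**Lemma A.2.** Set $\zeta_j=0$ at nonlocal steps. For a stopping time $\sigma$, let $S_k=\sum_{\sigma\le j<k}\zeta_j/\ell_j$ and $t_k=\sum_{\sigma\le j<k}r_j$. On $\{\sigma<\infty\}$, with conditional probability at least $1-2e^{-\delta^2N_\sigma/C}$,
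$$|S_k|\le C\delta(1+t_k)\quad\text{for all }k\ge\sigma .$$

*Proof.* The conditional means of the summands vanish except at joining steps. Their total is $O(\delta)(1+\log(\ell_k/\ell_\sigma))=O(\delta)(1+t_k)$.

Let $M_k$ be the remaining martingale. Its squared increments are at most $C/\ell_j^2\le Cr_j/N_\sigma$. By Hoeffding's lemma, $\exp(\pm\theta M_k-C\theta^2t_k/N_\sigma)$ are supermartingales. Take $\theta=\delta N_\sigma/C$ and apply the maximal inequality. ∎

### A.6 Proofs of Theorems 3.5(i) and 4.1(i)

Let $R=\Lambda b$ and $\bar m=(m_+(1/K)+m_-(1/K))/2$. Take $c=\bar mn/\ell$ for constant steps and $c=\Lambda\bar m$ for decreasing steps. Fix a small $\gamma>0$, and call step $k$ *good* if it is local and $|q_k|\le R+\gamma$.

For constant steps, take $k_1$ from Lemma 3.4. For decreasing steps, let $k_1$ be any large integer. Let $\sigma$ be the first step $k\ge k_1$ that is not good or has $|u_k|>R+2\gamma$.

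**Step 1: crossing the barrier.** Take $\Phi(u)=-(R+3\gamma-u)^2$. For $|u|\le R+2\gamma$ and $|q|\le R+\gamma$,
$$(u-q)\Phi'(u)+\tfrac12\Phi'(u)^2=\Phi'(u)(R+3\gamma-q)\ge4\gamma^2 .$$
By symmetry, the same lower bound holds for $u\mapsto\Phi(-u)$.

The process $V_k=e^{N_k\Phi(u_k)}+e^{N_k\Phi(-u_k)}$ never exceeds 2. For $k_1\le k<\sigma$, it is at least $e^{-(R+3\gamma)^2N_k}$. By Lemma A.1, its drift at such a step is at least $\gamma^2r_kN_kV_k$, or at least $-Cr_kN_k$ if a worker joins. Optional stopping and (A.4) give
$$\mathbb E\sum_{k_1\le k<\sigma}r_ke^{-(R+3\gamma)^2N_k}\le3. \tag{A.6}$$

**Step 2: growth beyond the barrier.** Suppose step $\sigma$ is good and the event of Lemma A.2 holds. By symmetry, assume $u_\sigma>R+2\gamma$. Put $Z_k=u_k-S_k-R-\gamma$, so that $Z_\sigma>\gamma$. We claim that, as long as the steps remain good,
$$Z_{k+1}\ge\big(1+(1-\gamma)r_k\big)Z_k. \tag{A.7}$$
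Suppose this holds before step $k$. Then $Z$ has increased up to $k$, and $Z_k\ge\gamma(1+t_k)/2$. Hence $\max_{j\le k}|S_j|=O(\delta)Z_k$ and $1+u_k^*=O(Z_k)$. By (3.1),
$$Z_{k+1}-Z_k\ge r_k(Z_k+S_k+\beta_k)\ge r_k(1-O(\delta))Z_k .$$
This proves the claim for small $\delta$, and also shows that $u_k\ge Z_k/2$.

**Step 3: constant steps.** By (A.6) and Markov's inequality, $\sigma\le r^{-1}e^{(b+4\gamma)^2N}$ w.h.p. Local steps have $|u_k|\le C/(r\ell)\le r^{-1/2}$. So (A.7) forces a step that is not good within a further $(1+2\gamma)T_0$ steps. This happens before $\bar k$, and by Lemma 3.4 it cannot happen before $T$. Therefore, w.h.p.,
$$T\le(1+2\gamma)T_0+r^{-1}\exp\big((b+4\gamma)^2r\ell^2/\alpha^2\big). \tag{A.8}$$
Taking $\ell=n$ and $\gamma$ small proves Theorem 3.5(i).

**Step 4: decreasing steps.** If $\nu<\nu_*$ and $\gamma$ is small, (A.3) shows that the full series in (A.6) diverges. Hence $\sigma<\infty$ almost surely.

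Choose $\gamma$ also so that $(1-\gamma)(\kappa+\frac12)>\frac12$. Then (A.7) makes $u_k$ grow faster than $\sqrt k$, whereas local steps have $|u_k|=O(\sqrt k)$ by (3.2). The event that all steps from $k_1$ onward are good thus has probability at most $2e^{-\delta^2N_{k_1}/C}$.

These events increase with $k_1$ while the bound tends to zero, so they are all null. By A.4, their union contains $\{v_k\to e_2\}$ up to a null set. ∎

### A.7 Proofs of Theorems 3.5(ii) and 4.1(ii)

Choose $p\in(1/K,1)$ close to $1/K$, and a finite $K'\in(1/p,K]$. For constant steps take $\ell=n$. Write $m_\pm=m_\pm(p)$ and set
$$R=\Lambda\frac{m_+-m_-}2,\qquad c=\Lambda\frac{m_++m_-}2 .$$
Then $|c|<R$, and $R\to\Lambda b$ as $p\downarrow1/K$. Fix a small $\gamma<(R-|c|)/5$.

**Step 1: the scheduler.** Breaking ties at random, write $\xi_k=\psi(U_k)$ with $U_k$ uniform on $(0,1)$ and independent of $\mathcal F_k$. *Mark* the job $G(v_k,X_k)$ if either

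- $u_k\ge0$ and $U_k>1-p$, or
- $u_k<0$ and $U_k<p$.

Keep the pending jobs in a first-in, first-out queue. A marked job enters at the tail, and the head is applied. An unmarked job bypasses the queue and is applied at once. The first job of a joining worker is appended to the tail.

One exception enforces the age limit. Give each queued job a counter, equal to its position on entry plus the number of bypasses since then. Forbid a bypass if it would raise the counter of a job read at step $s$ above $K'n_s$. In that case, handle the new job as if it were marked. A job's age never exceeds its counter, so the scheduler is admissible on every sample path.

**Step 2: the queue is sorted.** Consider the four bounded martingale difference sequences
$$\mathbf 1\{j\text{ marked}\}-p,\quad\xi_j,\quad(\xi_j-m_+)\mathbf 1\{U_j>1-p\},\quad(\xi_j-m_-)\mathbf 1\{U_j<p\}.$$
Let $\mathcal E$ be the event that the following all hold:

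- For every $k\le\bar k$, the sum of each sequence over every subinterval of $[k,k+3K'\ell_k]$ is at most $\delta\ell_k$ in absolute value.
- $|Q_{k_0}^{(1)}|\le\delta\ell_{k_0}$.
- The conclusion of Lemma 3.2 holds.

By Azuma's inequality, the first condition fails with probability at most $C\sum_{k_0\le k\le\bar k}\ell_k^2e^{-\delta^2\ell_k/C}\to0$. The second follows from the law of large numbers. Thus $\mathcal E$ holds w.h.p.

On $\mathcal E$, no bypass up to $\bar k$ is forbidden. To see this, consider a job read at step $s$ that enters at position $i\le n_s+1$, and put $L=\lfloor K'n_s\rfloor$. Its next $L$ steps contain at least $pL-\delta\ell_s\ge n_s+1$ marks. It leaves by the $i$-th mark, so it meets at most $L-i$ unmarked steps. Its counter never needs to exceed $L$.

Also on $\mathcal E$, (3.1) shows that $u$ changes by $O(\delta)$ across any of the above subintervals, as long as the steps are local and $|u|$ has stayed at most $R$. Indeed, the drift contributes $O(r_k\ell_k)$, the noise $O(\delta)$, and joining steps $o(1)$. In particular, with $k_1=k_0+\lceil2K'n_{k_0}\rceil$,
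$$|u_k|\le|c|+O(\delta)\le R-3\gamma\quad\text{for }k\le\min(k_1,T). \tag{A.9}$$

Now let $k_1\le k<\min(T,\bar k)$, and suppose $|u_j|\le R$ for all $j\le k$. If $u_k\ge\gamma$, then $u$ was positive throughout the previous $K'n_k$ steps. Apart from $o(\ell_k)$ jobs of joining workers, the queue consists of all jobs with $U_j>1-p$ from one interval of these steps. The third martingale sum then gives $Q_k^{(1)}=n_km_++O(\delta\ell_k)$. The case $u_k\le-\gamma$ is symmetric. Hence
$$|u_k|\ge\gamma\quad\Longrightarrow\quad|q_k-R\,\mathrm{sign}(u_k)|\le\gamma/2. \tag{A.10}$$

**Step 3: the barrier holds.** Let $\sigma$ be the first $k\ge k_1$ at which $k\ge T$, or (A.10) fails, or $|u_k|\ge R-2\gamma$.

On $\mathcal E$, we have $|u_k|\le R$ up to $\min(\sigma,T)$, so $|v_k^{(1)}|=O(r_k\ell_k)<\delta$ there. By Lemma 3.2, no finite $k\le\min(\sigma,\bar k)$ equals $T$. By Step 2, $\sigma<\bar k$ then forces $|u_\sigma|\ge R-2\gamma$.

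Choose an even $C^2$ function $\Phi$, nondecreasing on $[0,\infty)$, with
$$\Phi(u)=\gamma^2-(R-\gamma-u)^2\quad\text{for }\gamma\le u\le R-2\gamma .$$
On this interval, (A.10) gives
$$(u-q)\Phi'(u)+\tfrac12\Phi'(u)^2=\Phi'(u)(R-\gamma-q)\le-\gamma^2,$$
and the same upper bound holds on the reflected interval. For $|u|\le\gamma$, we have $\Phi(u)\le-(R-3\gamma)^2$.

By Lemma A.1, the drift of $W_k=e^{N_k\Phi(u_k)}$ for $k_1\le k<\sigma$ is therefore at most $Cr_kN_ke^{-(R-3\gamma)^2N_k}$, or at most $Cr_kN_k$ if a worker joins. Furthermore, $W_{k_1}\le e^{-3\gamma^2N_{k_1}}$ when $|u_{k_1}|\le R-3\gamma$, and $W_\sigma\ge1$ when $|u_\sigma|\ge R-2\gamma$.

Apply optional stopping on the $\mathcal F_{k_1}$-measurable event $\{|u_{k_1}|\le R-3\gamma\}$. With (A.4) and (A.9), this gives, for $k_2\le\bar k$,
$$\mathbb P(\sigma<k_2)\le o(1)+C\sum_{k_0\le k<k_2}r_kN_ke^{-(R-3\gamma)^2N_k}. \tag{A.11}$$

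**Step 4: conclusion.** For constant steps, take $k_2=r^{-1}e^{(R-4\gamma)^2N}$. The right side of (A.11) tends to zero, so $T\ge k_2$ w.h.p. Choosing $p$ and $\gamma$ with $(R-4\gamma)^2\ge(1-\epsilon)b^2$ proves Theorem 3.5(ii).

For decreasing steps with $\nu>\nu_*$, (A.3) lets us choose $p$ and $\gamma$ so that $(R-3\gamma)^2N_k=\theta\log\log k$ with $\theta>1$. With $k_2=\infty$, the sum in (A.11) is
$$O\Big(\sum_{k\ge k_0}\frac{\log\log k}{k(\log k)^\theta}\Big)\to0 .$$
Hence, w.h.p., $\sigma=T=\infty$ and $v_k^{(1)}=O(r_k\ell_k)\to0$. Now (A.5) proves Theorem 4.1(ii). ∎

### A.8 Proof of Proposition 3.6

(a) Take $\ell=(1-\epsilon)n_1$. For small $\gamma$, the last term of (A.8) is $r^{-1}(\log(1/r))^\theta$ with $\theta<1$, which is $o(T_0)$. This gives the upper bound on $T$.

For the lower bound, apply Lemma A.2 with $\sigma=0$ and put $Y_k=\max_{j\le k}|u_j-S_j|$. Since $q_k=O(1)$, (3.1) gives, w.h.p. for all $k<T$,
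$$Y_{k+1}\le\big(1+(1+C\delta)r\big)Y_k+Cr(1+rk).$$
Thus $u_k^*\le Ce^{(1+C\delta)rk}$ for $k\le T$. By Lemma 3.2 and (3.2),
$$\delta<|v_T^{(1)}|\le Cr\ell\,e^{(1+C\delta)rT}.$$
Since $r\ell=r^{1/2-o(1)}$, we obtain $T\ge(1-\epsilon)T_0$ for small $\delta$.

(b) Here $\mathcal B\ge(1+\epsilon)^2\log\log(1/r)$, while $rT_0=\frac12\log(1/r)$. Apply Theorem 3.5(ii) with a sufficiently small tolerance.

(c) Here $\mathcal B\ge\frac12(1+\epsilon)^2\log(1/r)$, so
$$rnT_0=O(\mathcal B^{3/2}r^{-1/2})=O\big(\mathcal B^{3/2}e^{\mathcal B/(1+\epsilon)^2}\big).$$
Again apply Theorem 3.5(ii) with a sufficiently small tolerance. ∎
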